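# Minimax Estimation of Explained Variation with Non-normal Covariates and an Unknown Well-conditioned Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the variation explained by $p$ covariates with dense effects usually decorrelate the covariates with a known covariance matrix $\Sigma$. For normal covariates and sample size $n$, consistent estimation without this knowledge is impossible once $p\ge n^{1+\nu}$, $\nu>0$. We study covariates $\Sigma^{1/2}Z$, where $Z$ has i.i.d. coordinates, $\Sigma^{1/2}$ is the symmetric square root, and the unknown $\Sigma$ has eigenvalues bounded away from zero and infinity. The error is independent of $Z$ and has a bounded fourth moment. Among coordinate distributions with all moments finite, the normal is shown to be the only one for which this obstacle arises. For each of the others, the minimax mean squared error has order $\min(1,1/n+p/n^2)$, as if $\Sigma$ were known. With eight moments and kurtosis different from three, consistent estimation is possible exactly when $p=o(n^2)$. Two further lower bounds limit the improvement. If the square root is arbitrary, consistency fails for $p\ge n^{1+\nu}$ under every distribution with all moments finite. If the eigenvalues are unrestricted and the distribution has a density, no estimator has smaller maximum risk than a constant when $p>n$.

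## 1 Introduction

The proportion of outcome variation explained by many weak covariates is the target of heritability studies (Yang et al., 2010) and of studies of pollutant mixtures. Sparsity is often implausible in these settings. Dicker (2014) and Janson et al. (2017) developed methods for dense effects with normal covariates. Chen (2022) proposed an estimating equation approach for $p$ proportional to $n$, in which normality is replaced by moment conditions and by independence of the coordinates of $\Sigma^{-1/2}X$. That theory needs $\Sigma$ to be known when $p\ge n$. Chen noted that consistency may otherwise be out of reach, and suggested collecting supplementary covariate data.

The existing results on unknown $\Sigma$ support this view. For normal covariates, Verzelen and Gassiat (2018) showed that consistency fails when $p\ge n^{1+\nu}$, although $p=o(n^2)$ suffices when $\Sigma$ is known. Kong and Valiant (2018) allowed any well-conditioned linear transformation of i.i.d. variables. At $p=n^{1+\nu}$ with $\nu<1$, their estimator has error at most $Ce^{-c/\nu}+o_P(1)$, and they proved a corresponding lower bound for normal covariates. For covariates $\Sigma^{1/2}Z$ and $p/n$ bounded and greater than one, Lu (2026) found that linear functionals of the coefficients have a minimax rate slower than root-$n$. That lower bound is also attained by normal covariates. None of these lower bounds says what is possible under a given non-normal distribution.

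We show that the answer is different there. In Chen's model with well-conditioned $\Sigma$, every non-normal distribution with all moments finite permits the known-covariance rate, for all $n$ and $p$. No sparsity and no supplementary data are needed. We know of no earlier result that gives, for any covariate distribution, consistency at $p\ge n^{1+\nu}$ uniformly over dense effects and well-conditioned $\Sigma$. We also prove that the rate is optimal and that the symmetry of the square root is essential. The latter result extends the normal lower bounds above to each fixed distribution with all moments finite.

Several ingredients are borrowed. Higher moments have served as instruments in errors-in-variables models since Geary (1942); see also Lewbel (1997). We compute cumulants by the formula of Good (1975). One step of our estimator combines the fixed-point iteration of Hyvärinen and Oja (1997) with the penalized matrix inverse of Liu and Luo (2015). The main lower bound uses moment matching, as do the normal lower bounds, together with an identity of Verdú (2010) and the cavity method (Talagrand, 2011).

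Section 2 sets out the model and constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in the Supplemental Material.

## 2 Cumulant approach to explained variation

### 2.1 Formulation of the problem

We observe $n$ independent copies of $(Y,X)$, where
$$X=EX+\Sigma^{1/2}Z\in\mathbb R^p,\qquad Y=\beta_0+\beta^\top X+\epsilon, \tag{1}$$
and $\Sigma^{1/2}$ is symmetric positive definite. The vector $\beta$ is unrestricted. With $\alpha=\Sigma^{1/2}\beta$, the explained variation is
$$r^2=\frac{\beta^\top\Sigma\beta}{\operatorname{var}(Y)}=\frac{\|\alpha\|^2}{\|\alpha\|^2+\sigma_\epsilon^2}.$$
The following conditions will be used.

1. The coordinates of $Z$ are i.i.d. with distribution $F$, which has mean 0, variance 1 and a finite fourth moment.
2. The error is independent of $Z$, has mean 0 and variance $\sigma_\epsilon^2>0$, and satisfies $E\epsilon^4\le K\operatorname{var}(Y)^2$ for a fixed $K\ge\max(3,EZ_1^4)$.
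3. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda>1$.
4. For an even integer $m\ge4$ and a constant $K_0$, we have $EZ_1^{2m}\le K_0$ and $|\kappa_m|\ge1/K_0$, where $\kappa_m$ is the $m$th cumulant of $F$.

Define the minimax risk
$$R_{n,p}(F)=\inf_{\hat r^2}\sup E(\hat r^2-r^2)^2,$$
where the supremum is over all models (1) satisfying Conditions 1–3 with the given $F$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $A^{\circ k}$ for an entrywise power. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.2 An estimating equation

Assume Conditions 1–4. From a block of $m$ observations form
$$(\tilde Y,\tilde X)=\iota\sum_{h=1}^m e^{2\pi\mathrm ih/m}\,(Y^{(h)},X^{(h)}),$$
where $\iota=1$ if $\kappa_m>0$ and $\iota=e^{\pi\mathrm i/m}$ otherwise. The means cancel in this sum. Put $\gamma=|m\kappa_m|^{1/m}$, $A=\gamma\Sigma^{1/2}$ and $\tilde\alpha=\gamma\alpha$. Then
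$$\tilde X=A\zeta,\qquad \tilde Y=\tilde\alpha^\top\zeta+\tilde\epsilon,$$
where $\zeta$ has i.i.d. complex coordinates and is independent of the centered variable $\tilde\epsilon$.

The $l$th cumulant of $\zeta_j$ is $(\iota/\gamma)^l\kappa_l\sum_he^{2\pi\mathrm ihl/m}$. Hence $E\zeta_j^l=0$ for $1\le l<m$, and $E\zeta_j^m=1$. For real vectors $u_1,\ldots,u_m$ it follows that
$$E\prod_{l=1}^m u_l^\top\zeta=\sum_{j=1}^p\prod_{l=1}^m u_{lj},\qquad E\prod_{l=1}^m|u_l^\top\zeta|^2\le C\prod_{l=1}^m\|u_l\|^2. \tag{2}$$
The second relation uses the Hölder and Marcinkiewicz–Zygmund inequalities. In particular,
$$E\{\tilde X^{\circ(m-1)}\tilde Y\}=B\tilde\alpha,\qquad B=A^{\circ(m-1)}. \tag{3}$$

There is an $L\ge2$, determined by $m,K_0,\Lambda$, such that $A$ lies in the set $\mathcal A$ of symmetric matrices with eigenvalues in $[1/L,L]$. For every $k\ge2$,
$$A^{\circ k}\text{ has eigenvalues in }[L^{-k},L^k]\text{ and absolute row sums at most }L^k. \tag{4}$$
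Indeed, $A^{\circ k}$ is a principal submatrix of $A^{\otimes k}$, and each row of $A$ has Euclidean norm at most $L$.

Property (4) drives the method. The matrix $A$ may have many small entries that cannot be estimated but that jointly have a large effect. Taking entrywise powers removes this effect, and positive definiteness keeps the result invertible. Entrywise estimates of $A$ therefore suffice to invert (3).

### 2.3 Construction of the estimator

Split the sample into a bounded number of equal parts. Each round of estimation below uses a new part, and only real parts of averages are kept. A *median estimate* is the median of $\lceil56\log n\rceil$ group means. To *project* on a set is to choose a nearest point in $\|\cdot\|_\infty$. The sign of $\kappa_m$ is first estimated by the sign of the average of $\tilde X_1^m$, computed with $\iota=1$.

**Step 1.** Let $k=m/2$ and $H=L^m$. Compute median estimates $\hat T_{abc}$ of
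$$T_{abc}=E(\tilde X_a^k\tilde X_b^{k-1}\tilde X_c).$$
Let $\hat G$ be the projection of $(\hat T_{abb})_{a,b}$ on the symmetric matrices with eigenvalues in $[1/H,H]$ and absolute row sums at most $H$. Let $\hat g^{bc}$ be the projection of $(\hat T_{abc})_a$ on the $\ell_1$ ball of radius $H$. Put $\hat N_{bc}=(\hat G^{-1/2}\hat g^{bc})_b$, and let $\hat A$ be the projection on $\mathcal A$ of the matrix with entries
$$\hat N_{bc}\big/\max(\hat N_{bb},L^{-k})^{1-1/k}.$$
Set $\eta=n^{-c_0}$, with $c_0\in(0,1/4]$ as in Lemma S.1.

**Step 2.** If $m=4$, put $\check A=\hat A$. Otherwise, with $e_j$ the $j$th unit vector, compute
$$w_j=\arg\min_w\{\tfrac12w^\top\hat Aw-e_j^\top w+\sqrt\eta\,\|w\|_1\},\qquad U_j=w_j^\top\tilde X.$$
From median estimates of $P_{aj}=E(U_j^{m-1}\tilde X_a)$ and $S_j=E(U_j^m)$, form the entries
$$\hat P_{aj}\big/\max(\hat S_j,1/2)^{1-1/m}. \tag{5}$$
Replace $\hat A$ by the projection of this matrix on $\mathcal A$, and replace $\eta$ by $\max(\eta^{3/2},n^{-1/4})$. Repeat until $\eta=n^{-1/4}$, which takes a bounded number of rounds.

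Finally, compute (5) once more with sample means. Truncate each entry to $[\hat A_{aj}-\eta,\hat A_{aj}+\eta]$ and call the result $\check A_{aj}$.

**Step 3.** Put $\hat B_{aj}=\check A_{aj}^{m-1}1\{|\hat A_{aj}|>2\eta\}$. Let $\bar W$ and $\bar W'$ be the averages of $\tilde X^{\circ(m-1)}\tilde Y$ over two new parts, and define
$$\hat Q(Y)=(\hat B^{-1}\bar W)^\top(\hat B^{-1}\bar W').$$
This estimates $\gamma^2\|\alpha\|^2$. To remove $\gamma$, compute the same statistic with the first covariate $X_1$ as the outcome, since its explained variation is one. With $s_Y^2$ and $s_{X_1}^2$ the sample variances, the proposed estimator is
$$\hat r^2=\frac{\hat Q(Y)/s_Y^2}{\hat Q(X_1)/s_{X_1}^2},\quad\text{truncated to }[0,1]. \tag{6}$$
If any operation is undefined, put $\hat r^2=0$. The construction uses convex optimization and matrix algebra. It requires $m$, $K_0$ and $\Lambda$, but not $F$ or $\Sigma$.

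## 3 Attainable accuracy for the explained variation

### 3.1 Risk of the proposed estimator

*Theorem 1.* Under Conditions 1–4, there are $C,c>0$, depending only on $m,K,K_0,\Lambda$, such that for all $n$ and $p$,
$$E(\hat r^2-r^2)^2\le\begin{cases}C(n^{-1}+p/n^2),&m\ge6,\\ C(n^{-c}+p/n^2),&m=4.\end{cases}$$

For $m\ge6$ the estimator is thus root-$n$ consistent whenever $p=O(n)$, including $p>n$. The case $m=4$ asks only for eight moments, as in Chen (2022), and for $EZ_1^4\ne3$.

*Theorem 2.* For every $F$ satisfying Condition 1,
$$R_{n,p}(F)\ge c\min(1,\ n^{-1}+p/n^2),$$
where $c>0$ depends only on $K$. The bound holds even if $\Sigma=I$ is known and the error is normal.

For normal $F$ this bound is due to Verzelen and Gassiat (2018). Its extension to other distributions is elementary.

### 3.2 Lower bounds under weaker conditions

Let $R^*_{n,p}(F)$ be the minimax risk when $\Sigma^{1/2}$ in (1) is replaced by any $p\times p$ matrix $\Phi$ with $\Phi\Phi^\top=\Sigma$. Conditions 1–3 are retained.

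*Theorem 3.* Suppose that all moments of $F$ are finite and that $p\ge n^{1+\nu}$ for a fixed $\nu\in(0,1]$. Then
$$\liminf_{n\to\infty}R^*_{n,p}(F)\ge e^{-C/\nu},$$
where $C$ depends only on $\Lambda$.

Up to the constant in the exponent, the error bound of Kong and Valiant (2018) is therefore sharp for each such $F$ separately. For normal $F$ the choice of square root does not affect the model, so $R^*_{n,p}=R_{n,p}$. Together the three theorems give the following classification.

*Corollary.* Suppose that all moments of $F$ are finite. If $F$ is not normal, then
$$R_{n,p}(F)\asymp\min(1,\ n^{-1}+p/n^2),$$
with constants depending on $F,K,\Lambda$. For $p=\lceil n^{1+\nu}\rceil$ with $0<\nu<1$, we have $R_{n,p}(F)\to0$ if and only if $F$ is not normal.

The last result shows that Condition 3 cannot simply be deleted.

*Theorem 4.* Suppose that $F$ has a Lebesgue density and $p>n$. In model (1), under Conditions 1 and 2 and with $\Sigma$ any positive definite matrix, the minimax risk equals $1/4$. It is attained by the constant estimator $1/2$.

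## 4 Discussion

Normality is usually regarded as a convenient assumption whose removal complicates inference. With an unknown well-conditioned $\Sigma$ in model (1), it is instead the cause of the known impossibility results. Theorem 3 shows that the improvement rests on a substantive assumption, namely that symmetric decorrelation produces independent coordinates.

Our results concern rates. We have not derived a limiting distribution, although Theorem 1 and Chebyshev's inequality give conservative confidence intervals. High-order moments and repeated sample splitting make the constants large, and we make no claim about performance in small samples.

Three questions remain open here: whether $n^{-c}$ can be replaced by $n^{-1}$ when $m=4$, what the order of $R^*_{n,p}(F)$ is for non-normal $F$ when $p$ is proportional to $n$, and whether Theorem 4 holds for discrete $F$.

# Supplemental Material

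## S1 Proofs of Theorems

The lemmas used below are proved in Section S2. The lower bounds rely on Le Cam's inequality. Suppose that a parameter takes two values at distance $\Delta$ under two laws of the data, and that these laws are at total variation distance $v$. Then, under one of the two laws, any estimator has mean squared error at least
$$\Delta^2(1-v)/4. \tag{S1}$$

**Proof of Theorem 1.** Since the loss is at most one, we may take $n$ large, assume $p\le n^2$, and discard events of probability $O(1/n)$. By scale invariance we take $\operatorname{var}(Y)=1$.

With $\iota=1$, the mean of $\tilde X_1^m$ is $m\kappa_m\sum_j(\Sigma^{1/2})_{1j}^m$, and the sum is at least $\Lambda^{-m/2}$. By Chebyshev's inequality the estimated sign is correct with probability $1-O(1/n)$.

Given the earlier parts of the sample, each variable entering a median estimate has bounded variance, by (2) and Lemma S.2. Chebyshev's and Hoeffding's inequalities show that each median estimate is within
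$$\delta=C\sqrt{\log n/n}$$
of its target with probability at least $1-n^{-7}$. There are $O(n^6)$ such estimates, so we may assume that all have this accuracy.

Lemma S.1 now gives $\|\hat A-A\|_\infty\le\eta$ after Step 1. Projection on a set containing the truth at most doubles the error. By Lemma S.2, a round of Step 2 therefore leaves an error of at most
$$C(\eta^2+\delta)\le\max(\eta^{3/2},n^{-1/4}).$$
Thus $\|\hat A-A\|_\infty\le\eta$ throughout. We condition on the data used so far.

The truncation defining $\check A$ cannot increase an entry's error, and it ensures $\|\check A-A\|_\infty\le2\eta$. Put $\rho_n=1/n$ if $m\ge6$, and $\rho_n=n^{-2c_0}$ if $m=4$. Applying Lemma S.2 to the last round when $m\ge6$, we have in both cases
$$E(\check A_{aj}-A_{aj})^2+\eta^{2(m-3)}\le C\rho_n.$$

If $|\hat A_{aj}|\le2\eta$, then $\hat B_{aj}=0$ and $|A_{aj}|\le3\eta$. Otherwise $|A_{aj}|>\eta$, so that $|\check A_{aj}|\le3|A_{aj}|$. In either case,
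$$|\hat B_{aj}-B_{aj}|\le CA_{aj}^2\{|\check A_{aj}-A_{aj}|+\eta^{m-3}\}.$$
By (4), $\|\hat B-B\|\le C\eta\|A^{\circ2}\|\le C\eta$, and hence $\|\hat B^{-1}\|\le C$. Minkowski's inequality, applied row by row, gives
$$E\|(\hat B-B)\tilde\alpha\|^2\le C\rho_n\sum_a\Big(\sum_jA_{aj}^2|\tilde\alpha_j|\Big)^2\le C\rho_n. \tag{S2}$$

Given $\hat B$, the vectors $\hat B^{-1}\bar W$ and $\hat B^{-1}\bar W'$ are independent. By (3), their mean is $u=\hat B^{-1}B\tilde\alpha$, and $\|u\|\le C$. By Lemma S.3, their covariance matrix $\Gamma$ satisfies $\|\Gamma\|\le C/n$. So $\hat Q(Y)$ has conditional mean $\|u\|^2$ and conditional variance
$$2u^\top\Gamma u+\operatorname{tr}\Gamma^2\le C(1/n+p/n^2).$$
Since $u-\tilde\alpha=\hat B^{-1}(B-\hat B)\tilde\alpha$, (S2) yields
$$E\{\hat Q(Y)-\gamma^2r^2\}^2\le C(\rho_n+p/n^2).$$
The same argument, with zero error, gives this bound for $\hat Q(X_1)-\gamma^2\Sigma_{11}$. Both sample variances have mean squared error $O(1/n)$.

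The ratio in (6) is Lipschitz in a neighborhood of fixed size around the four targets, where its value is $r^2$. Outside that neighborhood the error of $\hat r^2$ is at most one. Hence $|\hat r^2-r^2|$ is at most $C$ times the sum of the four absolute errors. ∎

**Proof of Theorem 2.** Take $\Sigma=I$ and normal errors. First let $\alpha=e_1$, and let $\sigma_\epsilon^2$ be $1$ or $1+n^{-1/2}$. The Kullback–Leibler divergence is at most $1/4$, and the two values of $r^2$ differ by at least $1/(6\sqrt n)$. Pinsker's inequality and (S1) give the bound $c/n$. This suffices if $p\le1024Kn$.

For larger $p$, put $\Delta=\min(1,\sqrt p/n)/(4\sqrt K)$. For $\tau\in\{1/2,1/2+\Delta\}$, draw $\alpha\sim N(0,\tau I/p)$ and set $\sigma_\epsilon^2=1-\tau$. Given the design matrix $\mathbf Z$, the outcome vector is normal with covariance $\tau M+(1-\tau)I$, where $M=\mathbf Z\mathbf Z^\top/p$. The two covariances are bounded below by $I/2$ and $I/4$. The divergence is therefore at most
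$$4\Delta^2E\operatorname{tr}(M-I)^2\le4\Delta^2Kn^2/p\le1/4.$$

By (S1), any estimator has mean squared distance at least $\Delta^2/8$ from $\tau$ under one of the priors. Also $|r^2-\tau|\le|\,\|\alpha\|^2-\tau|$, which has second moment at most $2/p$. The minimax risk is thus at least $\Delta^2/16-2/p\ge\Delta^2/32$. ∎

**Proof of Theorem 3.** Let $d=\lceil2/\nu\rceil$, and take $\omega,\omega'\in\mathbb R^t$ from Lemma S.4. Until the last line of the proof, constants may depend on $F,\nu,\Lambda$. By a GOE matrix we mean a symmetric matrix whose entries on and above the diagonal are independent centered normal, with variance 2 on the diagonal and 1 elsewhere.

*Two priors.* Let $w\in\mathbb R^{2t}$ be either $(\omega,\omega')$ or $(\omega',\omega)$. In both cases $w$ has exactly one zero. Let $z_1,\ldots,z_{2t}\in\mathbb R^n$ and $\mathbf Z_0\in\mathbb R^{n\times(p-2t+1)}$ have i.i.d. entries from $F$. Let $\mathbf Z$ consist of the $2t-1$ columns $z_l$ with $w_l\ne0$, followed by $\mathbf Z_0$.

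Take $\Phi=O\Omega^{1/2}$, where $O$ is a uniformly distributed orthogonal matrix and
$$\Omega=\operatorname{diag}(w_l:w_l\ne0)\oplus(I+c_1\Gamma/\sqrt p),\qquad c_1=(1-1/\Lambda)/3.$$
Here $\Gamma$ is an independent GOE matrix conditioned on $\|\Gamma\|\le3\sqrt p$, so that Condition 3 holds. This event has probability tending to one. The data are
$$\mathbf X=\mathbf Z\Phi^\top,\qquad\mathbf Y=y+\epsilon_0,\qquad y=t^{-1/2}(z_1+\cdots+z_t),$$
where $\epsilon_0$ is an independent standard normal vector.

Under the first prior, $z_1$ is not part of $\mathbf Z$ and belongs to the error, so $r^2=(t-1)/(2t)$. Under the second, $r^2=1/2$. Condition 2 holds because $\operatorname{var}(Y)=2$ and $E\epsilon^4\le9+EZ_1^4\le4K$. We show that the total variation distance between the two laws of the data tends to zero.

*Reduction to normal noise.* Because $O$ is uniform, the law of $\mathbf X$ given $(\mathbf Y,\mathbf X\mathbf X^\top)$ is the same under both priors. We have
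$$\mathbf X\mathbf X^\top=\sum_{l=1}^{2t}w_lz_lz_l^\top+S+\frac{c_1}{\sqrt p}\mathbf Z_0\Gamma\mathbf Z_0^\top,\qquad S=\mathbf Z_0\mathbf Z_0^\top. \tag{S3}$$
In this expression the conditioning on $\Gamma$ can be removed at a cost $o(1)$ in total variation.

By Bai and Yin (1993), an $n\times100n$ matrix with i.i.d. standardized entries of finite fourth moment has squared smallest singular value $(81+o_P(1))n$. Divide $\mathbf Z_0$ into such blocks. The proportion of blocks for which this value is below $80n$ tends to zero in probability. As $p/n\to\infty$, we may condition on $S\succeq(p/2)I$, again at a cost $o(1)$.

Given $\mathbf Z_0$, for each symmetric matrix $D$,
$$\operatorname{var}\{\operatorname{tr}(D\mathbf Z_0\Gamma\mathbf Z_0^\top)\}=2\operatorname{tr}(DSDS)\ge2(p/2)^2\operatorname{tr}D^2.$$
The last term of (S3) is therefore distributed as $(c_1\sqrt p/2)\Gamma'$ plus an independent normal matrix, where $\Gamma'$ is an $n\times n$ GOE matrix. The additional matrix and $S$ involve neither $w$ nor the $z_l$. It suffices to compare the two laws of $(y,\theta^w+g)$. Here $g$ is a standard normal vector indexed by the pairs $e=\{i,j\}$, $i\le j$, and
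$$\theta^w_e=\frac{2}{c_1\sqrt{p(1+1\{i=j\})}}\sum_lw_lz_{il}z_{jl}.$$

Since all moments of $F$ are finite, we may replace $F$ by its conditional law on $[-n^{\nu/8},n^{\nu/8}]$, at a cost $o(1)$. With $\eta=n^{-\nu/4}$, this gives $|\theta_e^w|\le C\eta/\sqrt n$.

The vector $y$ has the same law under both priors, and we condition on it. The rows $(z_{i1},\ldots,z_{i,2t})$, $i=1,\ldots,n$, then have a product law $\pi$. This law is invariant under permutations of the first $t$ columns and under permutations of the last $t$ columns.

*Bounding the divergence.* Let $\theta^*$ be the signal drawn under the first prior, and put $x_u=\sqrt u\,\theta^*+g$. Let $\psi_u$ and $\psi_u'$ be the posterior means of the signal given $x_u$, computed under the first and the second prior. For bounded signals, the identity of Verdú (2010) expresses the divergence between the two laws of $\theta^w+g$ as
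$$\frac12\int_0^1E\|\psi_u(x_u)-\psi_u'(x_u)\|^2\,du. \tag{S4}$$
Only the upper bound is needed, and it also follows from Girsanov's theorem.

Fix $u$ and $x_u$. For $s\in[0,1]$, let $\langle\cdot\rangle_s^w$ denote expectation under the probability measure proportional to
$$\exp\{s\sqrt u\,x_u^\top\theta^w-s^2u\|\theta^w\|^2/2\}\,d\pi.$$
The $e$th coordinate of the posterior mean is $\Psi(w)=\langle\theta_e^w\rangle_1^w$.

The function $\Psi$ is smooth on $\mathbb R^{2t}$, and it is symmetric within each half of $w$. Its Taylor polynomial of degree $d$ at zero is therefore a polynomial in the first $d$ power sums of the two halves. These sums agree under the two priors. Since $s\langle\theta_e^w\rangle_s^w=\Psi(sw)$, the derivatives of $\langle\theta_e^w\rangle_s^w$ at $s=0$ of orders $0,\ldots,d-1$ also agree.

Conditionally on $\theta^*$, Lemma S.5 bounds the $d$th derivative in $L^2$ by $C\eta^{d+1}/\sqrt n$, for both choices of $w$ and all $s\in[0,1]$. By Taylor's formula, (S4) is at most
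$$Cn^2\cdot\eta^{2d+2}/n\le C\eta^2\to0,$$
uniformly in $y$. Pinsker's inequality and (S1) give
$$\liminf_{n\to\infty} R_{n,p}^*(F)\ge1/(16t^2)\ge e^{-C/\nu},$$
where the last constant depends only on $\Lambda$, by Lemma S.4. ∎

**Proof of the Corollary.** By Theorems 1–3, it suffices to show that a non-normal $F$ has a nonzero cumulant of even order $m\ge6$. Suppose that it has none. Then $D=Z_1-Z_2$ has second cumulant 2, fourth cumulant $2\kappa_4$, and no other nonzero cumulant. Its moment series converges everywhere, and
$$Ee^{sD}=\exp(s^2+\kappa_4s^4/12),\qquad s\in\mathbb C.$$
If $\kappa_4<0$, this contradicts Jensen's inequality for large real $s$. If $\kappa_4>0$, it is unbounded on the imaginary axis, which is impossible. So $D$ is normal, and Cramér's decomposition theorem implies that $F$ is normal. ∎

**Proof of Theorem 4.** The constant $1/2$ has risk at most $1/4$. For the lower bound, draw $h\sim N(0,I_{p-1})$ and, for $s>0$, take
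$$\Sigma^{1/2}=\begin{pmatrix}I&sh\\ sh^\top&s^2(1+\|h\|^2)\end{pmatrix}.$$
This matrix is positive definite, as its Schur complement is $s^2$. Write $\mathbf Z=(\mathbf Z_1,z)$, with $z$ the last column. The design matrix is
$$\big(\mathbf X_1,\ s(\mathbf X_1h+sz)\big),\qquad\mathbf X_1=\mathbf Z_1+szh^\top.$$

Let $s\to0$ with $n$ and $p$ fixed. Translation is continuous in $L^1$, so $(\mathbf X_1,z,h)$ converges in total variation to $(\mathbf Z_1,z,h)$. Since $p-1\ge n$, the law of $\mathbf Z_1h$ given $\mathbf Z_1$ is almost surely a nondegenerate normal law. Hence $(\mathbf X_1,\mathbf X_1h+sz,z)$ converges in total variation to $(\mathbf Z_1,\mathbf Z_1h,z)$, in which $z$ is independent of the other components.

For $\rho\in(0,1)$, put $\mathbf Y=\sqrt\rho\,z+\sqrt{1-\rho}\,z'$, where $z'$ is an independent copy of $z$. Then Condition 2 holds and $r^2=\rho$. The law of $\mathbf Y$ is unchanged when $\rho$ is replaced by $1-\rho$. The total variation distance between the two laws of the data thus tends to zero. By (S1), the minimax risk is at least $(1-2\rho)^2/4$. Now let $\rho\to0$. ∎

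## S2 Lemmas for the proofs

*Lemma S.1.* There is a $c_0\in(0,1/4]$, depending only on $m$ and $L$, with the following property. If all $|\hat T_{abc}-T_{abc}|\le\delta=C\sqrt{\log n/n}$ and $n$ is large, then Step 1 gives $\|\hat A-A\|_\infty\le n^{-c_0}$.

*Proof.* Let $G=(T_{abb})_{a,b}$ and $g=(T_{abc})_a$. By (2) and the symmetry of $A$,
$$G=(A^{\circ k})^2,\qquad g=A^{\circ k}h,\qquad h_j=A_{bj}^{k-1}A_{cj}.$$
Since $\|h\|_1\le L^k$, (4) shows that $G$ and $g$ lie in the sets on which we project. Hence $\|\hat G-G\|_\infty\le2\delta$ and $\|\hat g-g\|_\infty\le2\delta$. As $A^{\circ k}$ is positive definite, $G^{-1/2}g=h$. Writing $N_{bc}=h_b=A_{bb}^{k-1}A_{bc}$, we have
$$A_{bc}=N_{bc}/N_{bb}^{1-1/k},\qquad N_{bb}\ge L^{-k}.$$
It remains to bound $\|\hat G^{-1/2}\hat g-G^{-1/2}g\|_\infty$.

Put $D=I-G/H$ and $\hat D=I-\hat G/H$. The binomial series gives $G^{-1/2}=H^{-1/2}\sum_{l\ge0}b_lD^l$ with $0<b_l\le1$, and likewise for $\hat G$. Both $D$ and $\hat D$ are symmetric, with absolute row sums at most 2 and operator norm at most $1-H^{-2}$. The identity
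$$\hat D^l\hat g-D^lg=\hat D^l(\hat g-g)+\sum_{i<l}\hat D^{l-1-i}(\hat D-D)D^ig$$
bounds $\|\hat D^l\hat g-D^lg\|_\infty$ by $(l+2)2^l\delta\le2\cdot3^l\delta$. The operator norms bound the same quantity by $2H(1-H^{-2})^l$.

Use the first bound while $3^l\le\delta^{-1/2}$, and the second afterwards. The sum is at most $C\delta^c$, with $c>0$ depending only on $H$. Take $c_0=\min(c/3,1/4)$. ∎

*Lemma S.2.* In Step 2, $\|Aw_j\|\le L^2$. If also $\|\hat A-A\|_\infty\le\eta$ and $\eta$ is sufficiently small, then (5) differs from $A_{aj}$ by at most
$$C(\eta^2+|\hat P_{aj}-P_{aj}|+|\hat S_j-S_j|).$$

*Proof.* The optimality conditions for $w_j$ give
$$\|\hat Aw_j-e_j\|_\infty\le\sqrt\eta,\qquad w_j^\top\hat Aw_j+\sqrt\eta\,\|w_j\|_1=e_j^\top w_j\le\|w_j\|.$$
Thus $\|w_j\|\le L$ and $\|w_j\|_1\le L/\sqrt\eta$. The vector $v=Aw_j$ satisfies $\|v\|\le L^2$. Under the additional hypothesis, it also satisfies $\|v-e_j\|_\infty\le(1+L)\sqrt\eta$.

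By (2), $P_{aj}=\sum_lv_l^{m-1}A_{al}$ and $S_j=\sum_lv_l^m$. By the Cauchy–Schwarz inequality, the terms with $l\ne j$ contribute at most
$$C\max_{l\ne j}|v_l|^{m-2}\le C\eta^2,$$
since $m\ge6$. For small $\eta$, $v_j$ is close to one. The map $(x,y)\mapsto x/\max(y,1/2)^{1-1/m}$ then sends $(v_j^{m-1}A_{aj},v_j^m)$ to $A_{aj}$. Its increments from this bounded point are at most $C$ times the increments of its arguments. ∎

*Lemma S.3.* If $\operatorname{var}(Y)$ is bounded, the covariance matrix of the real part of $W=\tilde X^{\circ(m-1)}\tilde Y$ has bounded operator norm. Zero error is allowed.

*Proof.* It suffices to bound the Hermitian matrix with entries $E(W_a\overline{W_b})-EW_a\,\overline{EW_b}$. Expand $E(W_a\overline{W_b})$ in joint cumulants, over the partitions of its $m$ unconjugated and $m$ conjugated factors.

A block containing factors of only one kind has zero cumulant unless it contains all $m$ of them. The partition into these two full blocks gives the product of the means. So only partitions in which every block contains both kinds remain.

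Consider a block with $i$ copies of $\tilde X_a$, $j$ copies of the conjugate of $\tilde X_b$, and $l\le2$ outcome factors. If $i=j=0$, its cumulant is $E|\tilde Y|^2\le C$. Otherwise its cumulant is a bounded constant times $\sum_hA_{ah}^iA_{bh}^j\tilde\alpha_h^l$, and there are two cases.

- If $i,j\ge1$, this is the $(a,b)$ entry of $A^{\circ i}\operatorname{diag}(\tilde\alpha_h^l)A^{\circ j}$, a matrix of bounded operator norm.
- If exactly one of $i,j$ is zero, then $l\ge1$, because the block contains both kinds of factors. The sum is then a coordinate of $A^{\circ(i+j)}\tilde\alpha^{\circ l}$, a vector of bounded Euclidean norm.

A partition with a block of the first type gives an entrywise product of bounded matrices, multiplied on each side by bounded diagonal matrices. Its norm is bounded because $\|D_1\circ D_2\|\le\|D_1\|\|D_2\|$. Any other partition has at least one vector indexed by $a$ and one indexed by $b$, and gives a rank-one matrix of bounded norm. The number of partitions depends only on $m$. ∎

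*Lemma S.4.* For each $d\ge1$ there are $t\le e^{Cd}$ and $\omega,\omega'\in\mathbb R^t$ such that $\omega_1=0$, all other entries of both vectors lie in $[1/\Lambda,\Lambda]$, and
$$\sum_l\omega_l^k=\sum_l(\omega_l')^k,\qquad k=1,\ldots,d.$$
The constant $C$ depends only on $\Lambda$.

*Proof.* Let $P$ be the Chebyshev polynomial of degree $d$ for the interval $[1/\Lambda,\Lambda]$. It has roots $x_1,\ldots,x_d$ in this interval and takes the values $\pm1$ alternately at $d+1$ of its points. For an integer $N\ge1$, let $Q$ be the polynomial part at infinity of $P(x)(1-1/x)^{-1/N}$.

Cauchy's formula on the circle $|x|=2\Lambda$ gives $|Q-P|\le C_1^d/N$ on the interval, where $C_1$ depends only on $\Lambda$. Take $N=\lfloor C_1^d\rfloor+1$. Then $Q$ changes sign $d$ times, so its roots $x_1',\ldots,x_d'$ all lie in the interval.

At infinity, $Q/P=(1-1/x)^{-1/N}+O(x^{-d-1})$. Comparing the expansions of the logarithms gives
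$$\sum_ix_i^k-\sum_i(x_i')^k=1/N,\qquad k=1,\ldots,d.$$
Let $\omega$ consist of 0 and $N$ copies of each $x_i$. Let $\omega'$ consist of 1 and $N$ copies of each $x_i'$. Then $t=Nd+1$. ∎

*Lemma S.5.* Let $\pi$ be a product probability measure on $n$ rows, and let $\eta=n^{-\nu/4}$. For each pair $e=\{i,j\}$, $i\le j$, let $\theta_e$ be a function of rows $i,j$ and let $\theta_e^*$ be a number, both bounded in absolute value by $C_0\eta/\sqrt n$. With independent standard normal $g_e$ and $s,u\in[0,1]$, put
$$h_e=s\sqrt u\,g_e\theta_e+su\,\theta_e^*\theta_e-s^2u\,\theta_e^2/2.$$
For a set $\mathcal E$ of pairs, let $\langle\cdot\rangle_s$ be expectation under the probability measure proportional to $\exp(\sum_{e\in\mathcal E}h_e)\,d\pi$. If $f$ is a nonrandom function of at most $k$ rows with $|f|\le1$, then for every $\ell\ge0$ and even $q$,
$$\|\partial_s^\ell\langle f\rangle_s\|_{L^q}\le C\eta^\ell,$$
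where $C$ depends only on $\ell,k,q,C_0,\nu$.

*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial. Differentiating the density shows that the signed measure $\partial_s^b\langle\cdot\rangle_s$ has total variation at most $C\{\sum_e(1+|g_e|)\}^b$, where the sum runs over all pairs. This quantity has $L^q$ norm $O(n^{2b})$. So the assertion at order $\ell$ holds with $\xi_n=n^{2\ell}$ in place of $\eta^\ell$.

Assume the assertion at all orders below $\ell$, and assume it at order $\ell$ with some bound $\xi_n$, in both cases for all $k,q,\mathcal E$. We show that $\xi_n$ can be replaced by $\eta^\ell+\eta\xi_n$. Since $\eta$ is a fixed negative power of $n$, finitely many repetitions complete the induction.

Let $V$ be the sum of $h_e$ over the pairs in $\mathcal E$ that meet the rows on which $f$ depends. There are at most $kn$ such pairs. Let $\langle\cdot\rangle_s^-$ be the expectation with these pairs removed, and put $\mu_b=\partial_s^b\langle\cdot\rangle_s^-$. The measures $\mu_b$ are independent of the $g_e$ occurring in $V$. Because $\pi$ is a product measure, $\mu_b(f)=\mu_b(1)=0$ for $b\ge1$. Moreover,
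$$\langle f\rangle_s=N_f/N_1,\qquad N_f=\langle fe^V\rangle_s^-.$$

For fixed values of the rows, $V$ and $\partial_sV$ are normal with mean and variance $O(\eta^2)$, while $\partial_s^2V=O(\eta^2)$ and $\partial_s^3V=0$. In particular, $N_f$ and $1/N_1\le\langle e^{-V}\rangle_s^-$ are bounded in every $L^q$.

For $1\le a\le\ell$, the derivative $\partial_s^aN_f$ is a linear combination of terms
$$\mu_b(f\,\Pi\,e^V),\qquad\Pi=(\partial_sV)^{a_1}(\partial_s^2V)^{a_2},\qquad b+a_1+2a_2=a.$$
Replace $e^V$ by $\sum_{j<J}V^j/j!$. The remainder is at most $|V|^Je^{|V|}$. By independence and Minkowski's inequality, it contributes $O(n^{2\ell}\eta^J)$ in $L^q$. This is $O(\eta^\ell)$ for a large fixed $J$.

It remains to bound $\mu_b(f\,\Pi V^j)$. Each factor $V$ or $\partial_sV$ is a sum, over at most $kn$ pairs, of terms
$$\eta n^{-1/2}g_e\varphi_e+\eta^2n^{-1}\varphi_e',$$
where $\varphi_e$ and $\varphi_e'$ are bounded nonrandom functions of at most two rows. The factor $\partial_s^2V$ has only terms of the second kind. After multiplying out, $\mu_b$ acts only on bounded nonrandom functions of a bounded number of rows. By hypothesis, the resulting coefficients have $L^q$ norm $O(\eta^b)$ if $b<\ell$, and $O(\xi_n)$ if $b=\ell$.

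For random coefficients independent of these $g_e$, and with each index running over the same set of at most $kn$ pairs,
$$\Big\|\sum c_{e_1\cdots e_i}g_{e_1}\cdots g_{e_i}\Big\|_{L^q}\le\max\|c_{e_1\cdots e_i}\|_{L^q}\,\Big\|\Big(\sum_eg_e\Big)^i\Big\|_{L^q}\le Cn^{i/2}\max\|c_{e_1\cdots e_i}\|_{L^q}.$$
To see this, expand the $q$th power, apply Hölder's inequality to the coefficients, and note that all mixed moments of the $g_e$ are nonnegative. Consequently, each factor $V$ or $\partial_sV$ contributes $O(\eta)$, and each factor $\partial_s^2V$ contributes $O(\eta^2)$.

If $b<\ell$, the term $\mu_b(f\,\Pi V^j)$ is therefore $O(\eta^{a+j})$ in $L^q$. If $b=\ell$, then $\Pi=1$. In that case the term vanishes for $j=0$ and is $O(\eta^j\xi_n)$ for $j\ge1$. We conclude that
$$\|\partial_s^aN_f\|_{L^q}\le C\eta^a\quad(a<\ell),\qquad\|\partial_s^\ell N_f\|_{L^q}\le C(\eta^\ell+\eta\xi_n).$$
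The same bounds hold for $N_1$. The quotient rule and Hölder's inequality now give $\|\partial_s^\ell(N_f/N_1)\|_{L^q}\le C(\eta^\ell+\eta\xi_n)$, as required. ∎
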